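\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Peaking Exponent of Reset Unknown Input Observers for Strongly Observable Multi-Output Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far resets can reduce the peaking of a full-order Unknown Input Observer (UIO). The observer is the Reset UIO (R-UIO) of Hosseini et al., with constant gains, one reset matrix and reset instants subject to no dwell time. The plant is linear and noise-free, satisfies the UIO rank condition and has no invariant zeros. It has $n$ states, $m$ unknown inputs and $p$ independent outputs, where $2\le p<n$. It is shown that, as the prescribed settling time $T$ tends to zero, the least worst-case peak of the estimation error has exact order $T^{1-\kappa}$, where $\kappa$ is given by a rank test. The corresponding index $\nu$ of a conventional UIO always satisfies $\kappa\le\lceil\nu/2\rceil$. Generically, $\kappa=\lceil (n-p)/(2p-m)\rceil$ and $\nu=\lceil (n-p)/(p-m)\rceil$. The lower bound holds for every non-Zeno reset law, even one that knows the true error. It is attained by a precomputed schedule of $O(\log(1/T))$ resets which makes the error vanish by time $T$. The optimal order of the $L_2$ norm is also obtained. The improvement concerns the initial transient: no fixed schedule achieves it uniformly in the starting time.
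\end{abstract}

\section{Introduction}
An unknown input observer reconstructs the state of a plant in spite of inputs that are not measured. Its existence conditions and full-order design are classical \cite{hautus,darouach}. Like other linear observers, it generally pays for fast convergence with a large transient. This peak effect was established by Izmailov for state feedback and for Luenberger observers \cite{izm88,izm90}, and was studied further in \cite{sk,polyak}. Polynomial upper estimates can be found in \cite{cheng}. For a linear observer, the power of the convergence rate that appears in the peak is the observability index minus one.

Resets are one way of improving such transients. They were introduced into adaptive and multivariable observers in \cite{paesa1,paesa2}, and resets triggered by the output residual are studied in \cite{torben,kant}. Hosseini, Khayatian, Karimaghaee, Fiacchini and Davo \cite{hosseini} added a reset map to the UIO. Their reset instants are determined either by the true error or by precomputed boundary trajectories. They gave stability conditions based on Linear Matrix Inequalities (LMIs), and their simulations show a smaller $L_2$ norm and settling time than those of the base observer.

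The work closest to the present question concerns peaking itself. Prieur, Tarbouriech and Zaccarian \cite{prieur} removed peaking for planar systems by resets and additional observer states, and a hybrid scheme for reducing it in higher dimensions was given in \cite{andrieu}. Peaking is avoided in \cite{astolfi} by additional states and saturations. Exact convergence in a prescribed time can be obtained from two observers together with a delay \cite{engel} or an impulse \cite{raff}. These are particular constructions. The best trade-off available to a full-order observer with constant gains and one reset matrix does not seem to have been determined.

In this paper that trade-off is found, up to constant factors, for noise-free plants satisfying Assumption \ref{ass} below. The answer is a count of dimensions. At the price of a peak of order $T^{1-k}$, the continuous injection corrects in time $T$ the states that are visible in the decoupled output and its first $k$ derivatives. The reset corrects $pk$ further states, however weakly they are observed, and it cannot correct more. In the generic case each unknown input takes one direction away from the continuous injection but none from the reset, so resets become more valuable as unknown inputs are added. The main difficulty is that a single reset matrix must perform all the corrections, with timing as the only means of selecting among them.

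Section \ref{sec:obs} recalls the observers and defines the two indices. Section \ref{sec:main} proves the lower bound with full-state measurement and then attains it with output measurement only. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:con} concludes the paper.

\section{Conventional UIO (C-UIO) and Reset UIO (R-UIO)}\label{sec:obs}
Let the plant be
\[
\dot x=Ax+Bu+Dv,\qquad y=Cx,
\]
with state $x\in\R^n$, known input $u$, unknown input $v\in\R^m$ and output $y\in\R^p$. Norms are Euclidean, $X^\dagger$ is the pseudoinverse, and
\[
A_0=(I-D(CD)^\dagger C)A,\qquad \bar C=\begin{bmatrix}C\\ CA_0\end{bmatrix}.
\]

\begin{assumption}\label{ass}
$\rank C=p$ with $2\le p<n$, $\rank CD=\rank D=m$, and $(A_0,C)$ is observable.
\end{assumption}

The last condition means that the plant has no invariant zeros. Since
\[
CA_0=(I-CD(CD)^\dagger)CA
\]
has rank at most $p-m$, observability and $p<n$ force $p>m$. Thus $p\ge2$ is automatic when an unknown input is present.

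The C-UIO is $\dot Z=NZ+Gu+Ly$, $\hat x=Z-Ey$, where
\begin{gather*}
E=-D(CD)^\dagger+Y(I-CD(CD)^\dagger),\qquad M=I+EC,\\
N=MA-KC,\qquad G=MB,\qquad L=K(I+CE)-MAE,
\end{gather*}
and $K,Y$ are free. The R-UIO of \cite{hosseini} adds the jump
\[
Z^+=(M-A_REC)Z-(I-A_R)MEy
\]
with a free matrix $A_R$. As shown there, the error $e=\hat x-x$ satisfies
\begin{equation}\label{eq:err}
\dot e=Ne\quad\text{between resets},\qquad e^+=He\quad\text{at resets},
\end{equation}
with $H=A_R-A_RM+M$. These matrices can be rewritten as
\begin{equation}\label{eq:NH}
N=A_0-\bar K\bar C,\quad \bar K=[K,\,-Y],\qquad H=I-JC,\quad J=(A_R-I)E.
\end{equation}
The gain $\bar K$ is arbitrary. If $E$ has full column rank, then $J$ is arbitrary as well, by taking $A_R=I+JE^\dagger$.

A \emph{design} consists of $K,Y,A_R$ and a reset law. A reset law is any rule for choosing reset instants without finite accumulation. Solutions are right-continuous for $t>0$, and $e(0)$ is the error before any reset. Fix a tolerance $\delta\in[0,1)$, for instance $\delta=0.02$. A design \emph{settles in time $T$} if all its solutions satisfy
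\[
|e(t)|\le\delta|e(0)|\qquad\text{for all }t\ge T.
\]
Its \emph{peak} and its \emph{$L_2$ norm} are the suprema of $\sup_t|e(t)|$ and $\|e\|_{L_2}$ over solutions with $|e(0)|=1$. Let $\mathcal P(T)$ and $\mathcal L(T)$ be their infima over all designs that settle in time $T$. The letter $c$ denotes positive constants, possibly different at each occurrence, which do not depend on $T$ or on the design.

For $k\ge1$ define
\begin{equation}\label{eq:dk}
\mathcal N_k=\bigcap_{j=0}^{k-1}\ker\bar CA_0^j,\qquad d_k=\dim\mathcal N_k,
\end{equation}
and
\[
\nu=\min\{k\ge1: d_k=0\},\qquad \kappa=\min\{k\ge1: d_k\le pk\}.
\]
It follows from \eqref{eq:NH} that, for all gains,
\begin{equation}\label{eq:blind}
NA_0^jz=A_0^{j+1}z,\quad HA_0^jz=A_0^jz\qquad(z\in\mathcal N_k,\ 0\le j<k).
\end{equation}
Passing from $\mathcal N_k$ to $\mathcal N_{k+1}$ adds the constraint $CA_0^{k+1}z=0$, of rank at most $p-m$. Hence $d_k\le(p-m)(\nu-k)$ for $k\le\nu$, which gives
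\begin{equation}\label{eq:half}
\kappa\le\Big\lceil\frac{p-m}{2p-m}\,\nu\Big\rceil\le\Big\lceil\frac\nu2\Big\rceil .
\end{equation}

The integer $\nu$ is the observability index of $(A_0,\bar C)$. The usual high-gain design gives $\|e^{Nt}\|\le c\lambda^{\nu-1}e^{-\lambda t}$ for any $\lambda\ge1$. For $\delta>0$, a C-UIO therefore attains a peak of order $T^{1-\nu}$ up to logarithmic factors. The next section shows that resets replace $\nu$ by $\kappa$.

\section{Peaking of the R-UIO}\label{sec:main}
Two cases are treated. In the first, the reset law may use the true error, and a lower bound is derived. In the second, only the output is available, and the same bound is attained.

\subsection{Lower bound with full-state measurement}
An elementary interpolation inequality is needed first.

\begin{lemma}\label{lem:int}
For each $k\ge1$ there are $\vartheta\ge1$ and $c>0$, depending only on $k$ and $\delta$, with the following property. If $f^{(k-1)}$ is absolutely continuous on $[0,\vartheta T]$, $f(0)=1$ and $|f|\le\delta$ on $[T,\vartheta T]$, then
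\[
\int_0^{\vartheta T}|f^{(k)}(t)|\,dt\ge cT^{1-k}.
\]
\end{lemma}

\begin{proof}
By scaling, take $T=1$. Let $l_0,\dots,l_{k-1}$ be the Lagrange polynomials of the nodes $t_j=1+j\Delta$. As $\Delta\to\infty$, one has $l_0(0)\to1$ and $l_j(0)\to0$ for $j\ge1$. Fix $\Delta$ such that $\Lambda=\sum_j|l_j(0)|$ satisfies $\Lambda\delta<1$, and put $\vartheta=t_{k-1}$.

On $[0,\vartheta]$, the Taylor polynomial of $f$ at $0$ of degree $k-1$ differs from $f$ by at most $\mathcal I=\vartheta^{k-1}\int_0^\vartheta|f^{(k)}|$. Interpolating this polynomial at the nodes gives $1\le\Lambda(\delta+\mathcal I)$. Thus $\mathcal I\ge\Lambda^{-1}-\delta>0$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $k\ge1$. Every design with $d_k>k\rank(H-I)$ that settles in time $T$ has peak at least $cT^{-k}$ and $L_2$ norm at least $cT^{1/2-k}$. If $d_1>\rank(H-I)$, the $L_2$ norm is at least $(2\|A_0\|)^{-1/2}$, whatever the settling time.
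\end{theorem}

\begin{proof}
By \eqref{eq:blind}, $N^k-A_0^k$ vanishes on $\mathcal N_k$. Therefore
\[
\big[\,N^k-A_0^k,\ H-I,\ N(H-I),\ \dots,\ N^{k-1}(H-I)\,\big]
\]
has rank at most $n-d_k+k\rank(H-I)<n$. Let $e_0^T$ be a unit left null vector of this matrix. Take a solution with $e(0)=e_0$ and set $f=e_0^Te$.

For $j<k$, the function $e_0^TN^je$ does not jump at resets. Consequently $f^{(k-1)}$ is locally absolutely continuous and
\[
f^{(k)}=e_0^TN^ke=e_0^TA_0^ke\qquad\text{almost everywhere}.
\]
Lemma \ref{lem:int} yields $\|A_0^k\|\int_0^{\vartheta T}|e|\,dt\ge cT^{1-k}$. The bound on the peak follows at once, and the bound on the $L_2$ norm follows from the Cauchy--Schwarz inequality.

For the last claim take $k=1$ and suppose that $e\in L_2$. Then $f(0)=1$, $\liminf_{t\to\infty}f(t)^2=0$ and $|(f^2)'|\le2\|A_0\||e|^2$. Integration gives $1\le2\|A_0\|\|e\|_{L_2}^2$.
\end{proof}

Since $\rank(H-I)\le p$ and every peak is at least $1$, an R-UIO that settles in time $T$ has peak at least $cT^{1-\kappa}$. For a C-UIO, taking $H=I$ gives $cT^{1-\nu}$.

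\begin{remark}
The gap between these bounds cannot be detected by the quadratic certificates of \cite{hosseini}, namely
\[
N^TP+PN+\lambda_fP+\tau_fF<0,\qquad H^TPH\le\lambda_jP+\tau_jF,
\]
with $P>0$, $\tau_f,\tau_j>0$ and $\lambda_j\le1$. On $\ker C$ one has $He=e$, so the second inequality gives $e^TFe\ge0$. The first then makes $N^TP+PN+\lambda_fP$ negative definite on $\ker C$. By Finsler's lemma, for large $\gamma$ the C-UIO with matrix $N-\gamma P^{-1}C^TC$ has the same Lyapunov matrix $P$ and the same rate $\lambda_f$. A different design method is therefore used below.
\end{remark}

\subsection{Optimal design with partial state measurement}
The construction has three parts. First, in a model system, timing alone steers one vector to zero. Second, this is used to annihilate all vectors with a bounded transient, even if observability is very weak. Third, the error dynamics is brought close to the model by a change of coordinates with condition number $O(T^{1-\kappa})$.

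Put $\ell=n-p$. Let $\Omega\in\R^{p\times p}$ be block diagonal with the blocks
\[
2\pi j\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad j=1,\dots,\lfloor p/2\rfloor,
\]
followed by a scalar zero block if $p$ is odd. Set $R=\Omega-(\ln2)I$. Let $h\in\R^p$ be the first unit vector, and let $g$ have a one in the first position of each block and zeros elsewhere. Then $(R,g)$ is controllable and
\[
e^R=\tfrac12I,\qquad h^Te^{Rs}g=2^{-s}\cos2\pi s .
\]
Let $\Sigma\in\R^{\ell\times\ell}$ be nilpotent with at most $p$ Jordan blocks, and choose $\Gamma\in\R^{\ell\times p}$ such that $(\Sigma,\Gamma)$ is controllable. The model is
\[
N_*=\begin{bmatrix}R&0\\0&\Sigma\end{bmatrix},\quad
H_*=\begin{bmatrix}-2gh^T&0\\ \Gamma&I\end{bmatrix},\quad
z_*=\begin{bmatrix}g\\-\Gamma g/3\end{bmatrix},\quad \phi=[\,h^T,\ 0\,].
\]
Direct multiplication shows that $\Pi=H_*+2z_*\phi$ satisfies $\Pi^2=\Pi$, $\Pi z_*=0$ and $\phi\Pi=0$. Since $\phi z_*=1$,
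\begin{equation}\label{eq:pow}
H_*^q=\Pi+(-2)^qz_*\phi\qquad(q\ge1).
\end{equation}

\begin{lemma}\label{lem:steer}
There are a bounded open neighbourhood $\mathcal U$ of $N_*$, an open neighbourhood $\mathcal V$ of $z_*$, an integer $q_0$ and a number $s_0$ such that, for every $\tilde N\in\mathcal U$ and $z\in\mathcal V$,
\begin{equation}\label{eq:steer}
H_*e^{\tilde Ns_{q_0}}\cdots H_*e^{\tilde Ns_1}z=0
\end{equation}
for some $s_1,\dots,s_{q_0}\in(0,s_0)$.
\end{lemma}

\begin{proof}
Until the last step the flow matrix is $N_*$. A \emph{gap} $s>0$ means flowing for time $s$ and then resetting. A \emph{pause} $\mathsf o$ means flowing for one time unit without a reset. A \emph{word} $w$ is a finite sequence of gaps and pauses, executed from left to right, and $|w|$ is its duration. A word acts on the states $(\alpha g,\eta)$ by
\[
(\alpha,\eta)\longmapsto\big(a(w)\alpha,\ e^{\Sigma|w|}(\eta+\alpha\mu(w))\big).
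\]
For a pause, $a(\mathsf o)=1/2$ and $\mu(\mathsf o)=0$. For a gap,
\[
a(s)=-2^{1-s}\cos2\pi s,\qquad \mu(s)=\psi(s):=e^{-\Sigma s}\Gamma e^{Rs}g .
\]
Concatenation obeys
\begin{equation}\label{eq:cat}
a(ww')=a(w)a(w'),\qquad \mu(ww')=\mu(w)+a(w)e^{-\Sigma|w|}\mu(w').
\end{equation}

\emph{Step 1: there is a word $w_0$ of $\ell$ gaps such that $a(w_0)\ne0$ and the Jacobian of $\mu$ with respect to these gaps is invertible.}

For integers $j\ge0$,
\begin{equation}\label{eq:shift}
\psi(s+j)=2^{-j}e^{-\Sigma j}\psi(s).
\end{equation}
Let $\omega$ be a nonzero row vector. If $\omega\psi$ vanished identically, the polynomial $j\mapsto\omega e^{-\Sigma j}\psi(s)$ would vanish for each $s$. Then $\omega e^{-\Sigma t}\Gamma e^{Rs}g=0$ for all $t,s$, contrary to the controllability of $(R,g)$ and $(\Sigma,\Gamma)$. Since $\psi(s)\to0$ as $s\to\infty$, the derivative $\omega\psi'$ is not identically zero either. By analyticity, some $s>0$ has $a(s)\ne0$ and $\omega\psi'(s)\ne0$. For this $s$, the polynomial $j\mapsto\omega e^{-\Sigma j}\psi'(s)$ is nonzero, so for large $j$
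\begin{equation}\label{eq:dom}
|\omega\psi'(s+j)|\ge c2^{-j},\qquad |\psi(s+j)|\,|\psi'(s+j)|=O(j^{2\ell}4^{-j}).
\end{equation}

Now argue by induction from the empty word. Suppose that $w$ has $i<\ell$ gaps, that $a(w)\ne0$, and that the Jacobian $\partial\mu(w)$ has rank $i$. Choose a matrix $X$ with $\ell-i-1$ columns such that the functional
\[
\omega\eta=\det\big[\,\partial\mu(w),\ a(w)e^{-\Sigma|w|}\eta,\ X\,\big]
\]
is nonzero. Append the gap $s+j$, with $s$ chosen for this $\omega$. By \eqref{eq:cat}, the new Jacobian, completed by $X$, has determinant
\[
\omega\psi'(s+j)+O\big(|\psi(s+j)|\,|\psi'(s+j)|\big).
\]
By \eqref{eq:dom} this is nonzero for large $j$. Also $a(s+j)\ne0$, so the induction continues.

\emph{Step 2: there is a word $w_1$ ending with $w_0$ such that $a(w_1)=-2$ and $\mu(w_1)=0$.}

On $(0,1/4)$ the function $a$ takes every value in $(-2,0)$, and every nonzero real number is a product of such values. Placing suitable gaps before $w_0$ therefore gives a word $w$ with $a(w)=-2$. By \eqref{eq:cat}, the word $w'=w\,w\,\mathsf o\,\mathsf o\,w$ satisfies
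\[
a(w')=-2,\qquad \mu(w')=\big(I-2e^{-\Sigma|w|}+e^{-\Sigma(2|w|+2)}\big)\mu(w).
\]
The matrix in parentheses is a polynomial in $\Sigma$ without constant term. Repeating the operation $w\mapsto w'$ a total of $\ell$ times gives $w_1$. By \eqref{eq:cat}, the Jacobian of $\mu(w_1)$ with respect to the last $\ell$ gaps is still invertible.

\emph{Step 3: $z_*$ is steered to zero with a Jacobian of rank $\ell+1$.}

A word with $a(w)\ne0$ acts on the ratio $\zeta=\eta/\alpha$ by
\[
f_w(\zeta)=a(w)^{-1}e^{\Sigma|w|}(\zeta+\mu(w)).
\]
In particular, $f_{w_1}=-\frac12e^{\Sigma|w_1|}$ and $f_{\mathsf o}^{-1}=\frac12e^{-\Sigma}$ are linear maps of spectral radius $1/2$. Put $\zeta_0=-\Gamma g/3$ and $\zeta_1=-\psi(1/4)$. Both $f_{w_1}^j(\zeta_0)$ and $f_{\mathsf o}^{-j}(\zeta_1)$ tend to zero as $j\to\infty$.

At $w=w_1$ and $\zeta=0$, the map $f_w(\zeta)$ vanishes, and its Jacobian with respect to the last $\ell$ gaps is invertible. For large $j$, the implicit function theorem thus gives a word $w_2$, obtained by a small change of these gaps, such that
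\[
f_{w_2}\big(f_{w_1}^j(\zeta_0)\big)=f_{\mathsf o}^{-j}(\zeta_1).
\]
The Jacobian remains invertible and $a(w_2)\ne0$. Hence $w_1^jw_2\mathsf o^j$ takes $z_*$ to a state with $\alpha\ne0$ and $\zeta=\zeta_1$. One further gap $s$ gives
\[
\big(\alpha a(s),\ \alpha e^{\Sigma s}(\zeta+\psi(s))\big),
\]
which is zero at $s=1/4$.

Differentiate this state with respect to $s$ and the last $\ell$ gaps of $w_2$. The first component has zero derivative with respect to those gaps, since $a(1/4)=0$, and nonzero derivative $\alpha a'(1/4)$ with respect to $s$. The second component has an invertible derivative with respect to those gaps. The Jacobian is therefore block triangular and invertible.

\emph{Step 4: perturbation.}

Merge each pause with the next gap. This gives \eqref{eq:steer} for $(\tilde N,z)=(N_*,z_*)$. For every $\tilde N$ and $z$, the left side of \eqref{eq:steer} lies in the range of $H_*$, which is the fixed space $\R g\times\R^\ell$ of dimension $\ell+1$. Step 3 and the implicit function theorem complete the proof.
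\end{proof}

\begin{remark}
Step 1 adapts the rank-increasing argument used to prove accessibility in nonlinear control \cite{krener}. Step 2 is a variant of the classical Prouhet--Thue--Morse cancellation of moments.
\end{remark}

Let $\sigma(\tilde N)\in[0,1]$ be the least singular value of the matrix with rows $\phi,\phi\tilde N,\dots,\phi\tilde N^{n-1}$. In the next lemma, this measure of observability affects the number of resets, but not the bounds on the duration and the transient.

\begin{lemma}\label{lem:kill}
There is a constant $c_0$ such that, for every $\tilde N\in\mathcal U$ with $\sigma=\sigma(\tilde N)>0$, the system $z'=\tilde Nz$, $z^+=H_*z$ has a schedule of at most $c_0(1+\ln(1/\sigma))$ distinct reset instants in $(0,c_0]$ whose transition matrix always has norm at most $c_0$ and is zero after the last reset.
\end{lemma}

\begin{proof}
Let $W\ne\{0\}$ be a subspace. A round of bounded duration will be constructed which annihilates a nonzero vector of $W$ and whose transition matrices are bounded on $W$. All bounds are uniform in $W$ and $\tilde N$. The round has three stages.

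1. \emph{Waiting.} Take a unit vector $z\in W$. The function $f(s)=\phi e^{\tilde Ns}z$ solves the scalar differential equation given by the characteristic polynomial of $\tilde N$. Its initial data $(f(0),\dots,f^{(n-1)}(0))$ have norm at least $\sigma$. Over a compact set of coefficients and over unit initial data, $\max_{[1,2]}|f|$ is continuous and positive, and hence bounded away from zero. So $|f(s)|\ge c\sigma$ for some $s\in[1,2]$. Flow for this time and put $W'=e^{\tilde Ns}W$. Then
\[
\beta=\max\{\phi z: z\in W',\ |z|=1\}
\]
satisfies $c\sigma\le\beta\le1$. Let $z_1$ attain the maximum.

2. \emph{Amplification.} Fix $\rho\ge1$ such that $\mathcal V$ contains the closed ball of radius $\|\Pi\|/\rho$ about $z_*$. Let $q\ge1$ be the least integer with $2^q\beta\ge\rho$. Then $2^q\beta\le2\rho$ and $q\le c(1+\ln(1/\sigma))$. By \eqref{eq:pow},
\[
\|H_*^j|_{W'}\|\le\|\Pi\|+2\rho|z_*|\quad(1\le j\le q),\qquad \frac{H_*^qz_1}{(-2)^q\beta}\in\mathcal V .
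\]
Apply $q$ resets at distinct instants within a time interval of length at most one. By continuity, the interval can be taken so short that the bound on $W'$ increases by at most one, also between resets, and the normalized image of $z_1$ stays in $\mathcal V$.

3. \emph{Steering.} Apply the schedule of Lemma \ref{lem:steer} for this normalized image. By linearity, it annihilates the image of $z_1$. Its duration and transition matrices are bounded, because $q_0$ and $s_0$ are fixed and $\mathcal U$ is bounded.

Start with $W=\R^n$, and after each round take $W$ to be the range of the accumulated transition matrix. Each round lowers the rank of this matrix, and at no time during the round is its norm multiplied by more than a constant. After at most $n$ rounds it is zero.
\end{proof}

It remains to bring the observer into $\mathcal U$. This is where the inequality $d_\kappa\le p\kappa$ is used. Besides pole placement, two standard facts about an observable pair $(A_0,\bar C)$ are needed.
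\begin{itemize}
\item By output injection and changes of state and output coordinates, and after discarding dependent outputs, the pair becomes a direct sum of single-output chains of integrators \cite{brunovsky}.
\item For every nonzero row $C_1$ in the row space of $\bar C$, some $\bar K$ makes $(A_0-\bar K\bar C,C_1)$ observable \cite{heymann}.
\end{itemize}

\begin{lemma}\label{lem:scale}
Under Assumption \ref{ass}, there is a nilpotent $\Sigma\in\R^{\ell\times\ell}$ with at most $p$ Jordan blocks and the following property. For every open neighbourhood $\mathcal U$ of $\diag(R,\Sigma)$, there are gains $\bar K_\epsilon$ and invertible matrices $\Theta_\epsilon$ such that, for all small $\epsilon>0$:
\begin{enumerate}
\item[(a)] $C\Theta_\epsilon=\epsilon^{\kappa-1}[\,I,\ 0\,]$ and $\|\Theta_\epsilon\|\|\Theta_\epsilon^{-1}\|\le c\epsilon^{1-\kappa}$;
\item[(b)] $\tilde N_\epsilon=\epsilon\Theta_\epsilon^{-1}(A_0-\bar K_\epsilon\bar C)\Theta_\epsilon$ is Hurwitz and belongs to $\mathcal U$;
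\item[(c)] $\sigma(\tilde N_\epsilon)\ge\epsilon^{c}$, and the matrix $E$ given by $\bar K_\epsilon$ has full column rank.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=\kappa$ and $d=d_k$, so that $d\le pk$ and $d\le\ell$. Blocks of size zero are omitted.

\emph{Step 1: heads and tails.} Two observable single-output pairs of the same order are equivalent under output injection and similarity. The chain form therefore gives a basis $b_{i,j}$, where $i=1,2,\dots$ numbers the chains, and a matrix $A_1=A_0-\bar K'\bar C$ such that
\[
\ker\bar C=\operatorname{span}\{b_{i,j}:j\ge2\},\qquad
A_1b_{i,j}=\begin{cases}b_{i,j-1},&j\le k,\\ b_{i,j-1}-i\,b_{i,j},&j>k,\end{cases}
\]
with $b_{i,0}=0$. Call the vectors with $j\le k$ heads and the others tails. Output injection does not change $\mathcal N_k$, so the tails span $\mathcal N_k$ and there are $d$ of them. With the heads listed first,
\[
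A_1=\begin{bmatrix}A_h&*\\0&S\end{bmatrix},\qquad \bar C=[\,\bar C_h,\ 0\,].
\]
The pair $(A_h,\bar C_h)$ is observable. The Jordan blocks of $S$ have distinct negative integer eigenvalues, so $S$ has a cyclic vector $b$.

\emph{Step 2: scaling.} Replace each head $b_{i,j}$ by $\epsilon^{k-j}b_{i,j}$. For the tails use the basis
\[
\epsilon^{\gamma_j}S^{j-1}b\quad(1\le j\le d),\qquad \gamma_j\in\{0,\dots,k-1\},\quad \gamma_j\equiv j-d-1\pmod k .
\]
The new basis has condition number $O(\epsilon^{1-k})$. If $\gamma_j<k-1$, then $j<d$ and $\epsilon S$ maps the $j$th tail vector to the next one. If $\gamma_j=k-1$, its image has norm $O(\epsilon^k)$, and hence coordinates $O(\epsilon)$. The latter case occurs $\lceil d/k\rceil\le p$ times. Thus $\epsilon A_1$ and $\bar C$ become
\begin{equation}\label{eq:tri}
\begin{bmatrix}A_h&O(\epsilon)\\0&\Sigma_t+O(\epsilon)\end{bmatrix}
\qquad\text{and}\qquad \epsilon^{k-1}[\,\bar C_h,\ 0\,],
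\end{equation}
where $\Sigma_t$ is nilpotent with at most $p$ Jordan blocks. The lower right block is similar to $\epsilon S$.

Define $\Sigma$ by enlarging the first block in the Jordan form of $\Sigma_t$ by $\ell-d$. If $d=0$, let $\Sigma$ be a single block of order $\ell$.

\emph{Step 3: the gain on the heads.} A further injection, scaled with $\epsilon$, replaces $A_h$ in \eqref{eq:tri} by $A_h-K_h\bar C_h$ for any constant $K_h$ and leaves the other blocks unchanged. Choose head coordinates $(y_1,y_2)$ in which $y_1$ is a maximal independent set of outputs of $\bar C_h$, beginning with the $p$ outputs that come from $C$. In the corresponding partition of $A_h$, the pair $(A_{22},A_{12})$ is observable. Replacing $y_2$ by $y_2-Qy_1$ turns $A_{22}$ into $A_{22}-QA_{12}$, whose eigenvalues can be assigned. After that, $K_h$ assigns the first block column arbitrarily. Hence, for any $\lambda>0$, the head block can be made equal to
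\[
\begin{bmatrix}R&*\\0&R'\end{bmatrix},
\]
where $R'$ has the eigenvalues $-\lambda,-2\lambda,\dots,-(\ell-d)\lambda$.

The matrix $\diag(R',\Sigma_t)$ is similar to
\[
\Sigma_\lambda=\Sigma-\lambda\diag(1,2,\dots,\ell-d,0,\dots,0).
\]
Indeed, the modified first block is bidiagonal with ones off the diagonal. It is therefore cyclic, and its Jordan form is determined by its characteristic polynomial. Let $X^{-1}\diag(R',\Sigma_t)X=\Sigma_\lambda$. After the constant change of basis $\diag(I_p,\chi X)$, the limit of the scaled flow matrix as $\epsilon\to0$ is
\[
\begin{bmatrix}R&O(\chi)\\0&\Sigma_\lambda\end{bmatrix}.
\]
Fix first $\lambda>0$ and then $\chi>0$ so small that this limit belongs to $\mathcal U$.

Let $\Theta_\epsilon$ be the resulting basis matrix and $\bar K^0_\epsilon$ the resulting gain. They satisfy (a) and (b). More precisely, the block triangular form shows that all eigenvalues of the scaled matrix have real part at most $-\epsilon$ when $\epsilon$ is small. The entries of $\Theta_\epsilon$, $\Theta_\epsilon^{-1}$ and $\bar K_\epsilon^0$ are Laurent polynomials in $\epsilon$.

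\emph{Step 4: property (c).} Let $C_1$ be the first row of $C$. Some gain makes $(A_0-\bar K\bar C,C_1)$ observable. Some gain gives $E$ full column rank, since $Y=-C^\dagger$ yields $CE=-I$. Each property fails only on a proper algebraic set, so one gain $\bar K^*$ has both. Set
\[
\bar K_\epsilon=\bar K^0_\epsilon+\epsilon^{n+k}(\bar K^*-\bar K^0_1).
\]
This changes the scaled matrix, and hence the coefficients of its characteristic polynomial, by $O(\epsilon^{n+2})$. Every new eigenvalue is therefore within $O(\epsilon^{(n+2)/n})=o(\epsilon)$ of an old one, and (b) is preserved.

The observability determinant of $(\tilde N_\epsilon,\phi)$ and $\det(E^TE)$ are Laurent polynomials in $\epsilon$. Both are nonzero at $\epsilon=1$, because $\bar K_1=\bar K^*$ and $C_1\Theta_1=\phi$. For small $\epsilon$, their absolute values are thus at least a fixed power of $\epsilon$. Since $\tilde N_\epsilon$ is bounded, (c) follows.
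\end{proof}

The three lemmas give the optimal design.

\begin{theorem}\label{thm:up}
Under Assumption \ref{ass}, for every sufficiently small $T>0$ there are matrices $K,Y,A_R$ with $N$ Hurwitz, and a schedule of at most $c\ln(1/T)$ distinct reset instants in $(0,T]$, such that every solution of \eqref{eq:err} satisfies
\[
|e(t)|\le cT^{1-\kappa}|e(0)|\quad(0\le t\le T),\qquad e(t)=0\quad(t\ge T).
\]
The schedule does not depend on the initial error, the inputs or the measurements.
\end{theorem}

\begin{proof}
Take $\Sigma$ from Lemma \ref{lem:scale}, then $\mathcal U$ from Lemma \ref{lem:steer} and $c_0$ from Lemma \ref{lem:kill}. Apply Lemma \ref{lem:scale} to this $\mathcal U$ with $\epsilon=T/c_0$, and define
\[
[K,\,-Y]=\bar K_\epsilon,\qquad
J=\epsilon^{1-\kappa}\Theta_\epsilon\begin{bmatrix}I+2gh^T\\-\Gamma\end{bmatrix},\qquad
A_R=I+JE^\dagger .
\]
By (a) and (c), $H=I-JC=\Theta_\epsilon H_*\Theta_\epsilon^{-1}$. By (b), $N$ is Hurwitz. In the variables $z=\Theta_\epsilon^{-1}e$ and $s=t/\epsilon$, the error dynamics is $z'=\tilde N_\epsilon z$, $z^+=H_*z$.

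Use the schedule of Lemma \ref{lem:kill}. It annihilates the error by time $\epsilon c_0=T$, and by (c) it has $O(\ln(1/\epsilon))$ resets. Finally,
\[
|e(t)|\le c_0\|\Theta_\epsilon\|\|\Theta_\epsilon^{-1}\||e(0)|\le cT^{1-\kappa}|e(0)|. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, for every fixed $\delta\in[0,1)$ and as $T\to0$,
\[
\mathcal P(T)\asymp T^{1-\kappa},
\]
where $\asymp$ means equality up to constant factors. Moreover, $\mathcal L(T)\asymp T^{3/2-\kappa}$ if $\kappa\ge2$, and $\mathcal L(T)=0$ if $\kappa=1$. The following are equivalent:
\begin{enumerate}
\item[(i)] the R-UIO can settle arbitrarily fast with a bounded peak;
\item[(ii)] its $L_2$ norm can be made arbitrarily small;
\item[(iii)] $\rank\bar C\ge n-p$.
\end{enumerate}
\end{corollary}

\begin{proof}
The design of Theorem \ref{thm:up} has peak $O(T^{1-\kappa})$ and $L_2$ norm $O(T^{3/2-\kappa})$. If $\kappa\ge2$, Theorem \ref{thm:low} with $k=\kappa-1$ gives the matching lower bounds, so (i) fails. The last claim of that theorem shows that (ii) fails too.

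If $\kappa=1$, the least peak lies between $1$ and a constant. A design for any $T'<T$ also settles in time $T$ and has $L_2$ norm $O(\sqrt{T'})$. Hence $\mathcal L(T)=0$, and (i) and (ii) hold. Finally, $\kappa=1$ means $d_1\le p$, which is (iii).
\end{proof}

For a C-UIO, Theorem \ref{thm:low} shows that each of (i) and (ii) requires the stronger condition $\rank\bar C=n$.

\begin{remark}\label{rem:gen}
Apart from the realization of $J$ by $A_R$, the proofs use only the following: $N=A_0-\bar K\bar C$ and $H=I-JC$ with free gains, $(A_0,\bar C)$ is observable, and the rows of $C$ are independent and lie in the row space of $\bar C$. With $d_k$ defined by \eqref{eq:dk}, the results therefore hold for a Luenberger observer with a jump, by replacing $(A_0,\bar C)$ with $(A,C)$. They also hold when $Y$ is frozen, by using $(MA,C)$, provided that this pair is observable and $E$ has full column rank. The condition $p\ge2$ is not needed in Theorem \ref{thm:low}.
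\end{remark}

Like the boundary trajectories of \cite{hosseini}, the schedule of Theorem \ref{thm:up} is tied to the initial time. The next theorem shows that this is unavoidable for a precomputed schedule that improves on the exponent of the C-UIO.

\begin{theorem}\label{thm:uni}
Let $\Phi(t,s)$ be the transition matrix of \eqref{eq:err} for a fixed sequence of reset instants. If $\|\Phi(t,s)\|\le\delta$ whenever $s\ge0$ and $t\ge s+T$, then
\[
\sup_{t\ge s\ge0}\|\Phi(t,s)\|\ge cT^{1-\nu}.
\]
\end{theorem}

\begin{proof}
The case $\nu=1$ is trivial. Otherwise let $k=\nu-1$, take a unit vector $z\in\mathcal N_k$, and put
\[
f(\tau)=z^T\Phi(\vartheta T,\vartheta T-\tau)z,\qquad 0\le\tau\le\vartheta T,
\]
with $\vartheta$ from Lemma \ref{lem:int}. Differentiation in $\tau$ multiplies $\Phi$ on the right by $N$, and crossing a reset multiplies it on the right by $H$. By \eqref{eq:blind}, the functions $f,\dots,f^{(k-1)}$ have no jumps, and
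\[
f^{(k)}(\tau)=z^T\Phi(\vartheta T,\vartheta T-\tau)A_0^kz
\]
almost everywhere. Since $f(0)=1$ and $|f|\le\delta$ on $[T,\vartheta T]$, Lemma \ref{lem:int} gives the result.
\end{proof}

\section{Examples}\label{sec:ex}
\textbf{Generic plants.} Since $\rank CA_0\le p-m$,
\[
d_k\ge\max\{0,\ n-p-k(p-m)\}.
\]
Equality holds for the plant made of $m$ measured integrators driven by $v$ and $p-m$ measured integrator chains whose lengths differ by at most one. The entries of $A_0$ are rational in $(A,C,D)$, so equality holds generically. Thus
\[
\nu=\Big\lceil\frac{n-p}{p-m}\Big\rceil,\qquad \kappa=\Big\lceil\frac{n-p}{2p-m}\Big\rceil .
\]
For a generic plant, the R-UIO can be made arbitrarily fast without peaking exactly when $n\le3p-m$, while the C-UIO needs $n\le2p-m$. Table \ref{tab} lists some values. In each column the first inequality in \eqref{eq:half} is an equality.

\begin{table}[ht]
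\centering
\caption{Exponent of $1/T$ in the least peak for generic plants}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(n,p,m)$&$(5,2,1)$&$(8,2,1)$&$(15,3,0)$&$(15,3,1)$&$(15,3,2)$\\ \hline
C-UIO: $\nu-1$&2&5&3&5&11\\ \hline
R-UIO: $\kappa-1$&0&1&1&2&2\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{The plant of \cite{hosseini}.} Here
\[
A=\begin{bmatrix}-1&1&0\\-1&0&0\\0&-1&-1\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad
D=\begin{bmatrix}-1\\0\\0\end{bmatrix}.
\]
Suppose first that all entries of $Y$ are frozen at $1$, as in that paper. Then $E$ has full column rank, and $(MA,C)$ has $d_1=1$ and $d_2=0$. By Remark \ref{rem:gen}, a C-UIO that settles in time $T$ has peak at least $c/T$, whereas the R-UIO can converge exactly with a bounded peak. If $Y$ is free, however, then $\rank\bar C=3$ and this plant needs no resets. Indeed,
\[
Y=\begin{bmatrix}0&0\\0&\lambda\\0&-1\end{bmatrix},\qquad
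K=\begin{bmatrix}\lambda&0\\-1&-\lambda\\0&\lambda\end{bmatrix}
\]
give $N=-\lambda I$.

\medskip
\noindent\textbf{A chain of integrators.} Consider a Luenberger observer with a jump for a chain of $n\ge2$ integrators with output $x_1$. This single-output case is outside Theorem \ref{thm:up}, but its exponent can be found directly. Put $k=\lceil n/2\rceil$. Since $d_j=n-j$ for $j\le n$, Theorem \ref{thm:low} bounds the peak from below by $cT^{1-k}$ with resets and by $cT^{1-n}$ without them.

Take $K_j=\binom kj\lambda^j$, which is zero for $j>k$, and let $\lambda$ be large. In the variables $z_j=\lambda^{1-j}e_j$ and $s=\lambda t$, the flow matrix $N_1$ is independent of $\lambda$, observable from $z_1$, and has only the eigenvalues $-1$ and $0$. Sampling preserves observability when the spectrum is real. Hence some constant $J_1$ makes $(I-J_1C)e^{N_1}$ nilpotent. Apply this reset at $s=2k\ln\lambda+i$ for $i=1,\dots,n$.

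Let $|e(0)|=1$. Before the first reset, $e_j=O(1)$ for $j>k$, and so $z_j=O(e^{-s/2}+\lambda^{-k})$ for $j\le k$. Thus $|e|=O(\lambda^{k-1})$ in this phase, and $|z|=O(\lambda^{-k})$ at its end. During the resets,
\[
|e|\le\lambda^{n-1}|z|=O(\lambda^{n-1-k})=O(\lambda^{k-1}).
\]
The error vanishes at $T=(2k\ln\lambda+n)/\lambda$, and the peak is $O\big((T^{-1}\ln(1/T))^{k-1}\big)$. Waiting and then resetting $n$ times therefore lowers the exponent from $n-1$ to the optimal value $\lceil n/2\rceil-1$. For $n\ge3$, a logarithmic factor remains between the two bounds in this example.

\section{Conclusion}\label{sec:con}
For noise-free plants satisfying Assumption \ref{ass}, the least peak of an R-UIO with a short settling time $T$ has been shown to have order $T^{1-\kappa}$, where $\kappa$ is the least $k\ge1$ with $d_k\le pk$. Resets reduce the index of the conventional observer to at most half its value, rounded up, and generically by a larger factor when unknown inputs are present. Knowledge of the true error in the reset law improves the peak by at most a constant factor over a precomputed schedule.

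The constants have not been optimized. The construction uses closely spaced and accurately timed resets, and no robustness to noise or timing errors is claimed. It remains open how the optimal exponent changes under a dwell time or under a bound on the number of resets that is independent of $T$.

\begin{thebibliography}{99}
\bibitem{hautus} M.~L.~J. Hautus, Strong detectability and observers, \emph{Linear Algebra Appl.} 50 (1983), 353--368.
\bibitem{darouach} M. Darouach, M. Zasadzinski and S.~J. Xu, Full-order observers for linear systems with unknown inputs, \emph{IEEE Trans. Automat. Control} 39 (1994), 606--609.
\bibitem{izm88} R.~N. Izmailov, The ``peak'' effect in stationary linear systems with scalar inputs and outputs, \emph{Autom. Remote Control} 48 (1987), 1018--1024.
\bibitem{izm90} R.~N. Izmailov, The ``peak'' effect in the Luenberger observer for systems with multidimensional inputs and outputs, \emph{Autom. Remote Control} 51 (1990), 1029--1033.
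\bibitem{sk} H.~J. Sussmann and P.~V. Kokotovi\'c, The peaking phenomenon and the global stabilization of nonlinear systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 424--440.
\bibitem{polyak} B.~T. Polyak and G. Smirnov, Large deviations for non-zero initial conditions in linear systems, \emph{Automatica} 74 (2016), 297--307.
\bibitem{cheng} D. Cheng, L. Guo, Y. Lin and Y. Wang, A note on overshoot estimation in pole placements, \emph{J. Control Theory Appl.} 2 (2004), 161--164; with erratum, arXiv:math/0509705.
\bibitem{paesa1} D. Paesa, A. Ba\~nos and C. Sag\"u\'es, Optimal reset adaptive observer design, \emph{Systems Control Lett.} 60 (2011), 877--883.
\bibitem{paesa2} D. Paesa, C. Franco, S. Llorente, G. L\'opez-Nicol\'as and C. Sag\"u\'es, Reset observers applied to MIMO systems, \emph{J. Process Control} 21 (2011), 613--619.
\bibitem{torben} T.~R. Torben, A.~R. Teel, \O.~K. Kjerstad, E.~H. Wittemann and R. Skjetne, A resetting observer for linear time-varying systems with application to dynamic positioning of marine surface vessels, \emph{IEEE Trans. Control Syst. Technol.} 32, no.~3, 1048--1056.
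\bibitem{kant} N. Kant, State observers with prescribed output error bounds, arXiv:2606.04239, 2026.
\bibitem{hosseini} I. Hosseini, A. Khayatian, P. Karimaghaee, M. Fiacchini and M.~A. Davo, LMI-based reset unknown input observer for state estimation of linear uncertain systems, \emph{IET Control Theory Appl.} 13 (2019), 1872--1881; arXiv:1808.08250.
\bibitem{prieur} C. Prieur, S. Tarbouriech and L. Zaccarian, Hybrid high-gain observers without peaking for planar nonlinear systems, \emph{Proc. IEEE Conference on Decision and Control}, 2012.
\bibitem{andrieu} V. Andrieu, C. Prieur, S. Tarbouriech and D. Arzelier, A hybrid scheme for reducing peaking in high-gain observers for a class of nonlinear systems, \emph{Automatica} 72 (2016), 138--146.
\bibitem{astolfi} D. Astolfi, L. Marconi, L. Praly and A.~R. Teel, Low-power peaking-free high-gain observers, \emph{Automatica} 98 (2018), 169--179.
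\bibitem{engel} R. Engel and G. Kreisselmeier, A continuous-time observer which converges in finite time, \emph{IEEE Trans. Automat. Control} 47 (2002), 1202--1204.
\bibitem{raff} T. Raff and F. Allg\"ower, An impulsive observer that estimates the exact state of a linear continuous-time system in predetermined finite time, \emph{Proc. Mediterranean Conference on Control and Automation}, 2007.
\bibitem{krener} A.~J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{brunovsky} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970), 173--188.
\bibitem{heymann} M. Heymann, Comments on ``On pole assignment in multi-input controllable linear systems'', \emph{IEEE Trans. Automat. Control} 13 (1968), 748--749.
\end{thebibliography}

\end{document}
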